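\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Engine}{\textsc{Engine}}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}

\title{Bias as a Third Mixing Component:\\ A Simpler Proof of the ENGINE Stationarity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zeroth-order method \Engine\ of Ouyang, Chi, Li and Wu mixes a coarse and a fine preconditioned direction, and estimates the mixture with noise and bias. Its main guarantee is a nonconvex stationarity bound. The usual proof of such a bound estimates the alignment and the second moment of the update separately, so the mixture and the bias must each be handled twice. We give a proof that handles both in \textbf{one application of Jensen's inequality}: the deviation of the update from a gradient step is a convex combination of a coarse term, a fine term and a bias term. The proof needs no lemma. It gives the theorem with its original step size, under a weaker assumption, and with one error term removed. Written as a sum-of-squares certificate, it discards two squares where the usual proof discards three, and two is the minimum for one-step certificates. The $O(T^{-1/2})+O(\varepsilon^2)$ rate for Gaussian finite differences follows without a smoothed objective.
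\end{abstract}

\section{Introduction}
\label{sec:intro}

Zeroth-order fine-tuning estimates a descent direction from function values. \Engine\ \citep{engine} computes this estimate in a low-dimensional coarse space, then shifts it toward a direction preconditioned in the full parameter space. Theorem~C.9 of that paper, \emph{Ideal ENGINE stationarity}, bounds the average squared gradient along the resulting iterates.

Its proof is the \emph{two-moment argument} for biased stochastic gradient methods \citep{bcn,zoo}, which is also the simplest earlier route to the theorem that we know. Smoothness produces a linear and a quadratic term in the update. The first is bounded from below and the second from above, and each bound has to deal with the mixture and with the bias. \textbf{Can a single estimate do all of this work?}

It can, if the two terms are kept together as a square. The bias can then be averaged with the two directions that the algorithm already mixes. Table~\ref{tab:comparison} records the saving.

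\begin{table}[ht]
\centering
\small
\caption{What each proof of the one-step bound needs beyond the assumptions. The first row counts the compressed argument of Sec.~\ref{sec:two-moment}, which is shorter than the one printed in \citet{engine}.}
\label{tab:comparison}
\smallskip
\begin{tabular}{lccc}
\toprule
\textbf{Proof} & \textbf{Auxiliary inequalities} & \textbf{Uses of the bias bound} & \textbf{Discarded squares}\\
\midrule
Two-moment & 3 & 2 & 3\\
\textbf{This paper} & \textbf{1} & \textbf{1} & \textbf{2} (minimal)\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item \textbf{A proof with one auxiliary inequality.} Theorem~\ref{thm:main} contains the \Engine\ theorem with its explicit constants. Its complete proof is in Appendix~\ref{app:main}.
\item \textbf{A shorter path to the Gaussian rate.} The proof allows the systematic error to depend on the current sample. A Taylor remainder can therefore serve as that error, and the mean of the estimator need not be computed.
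\item \textbf{A limit to further simplification.} Proposition~\ref{prop:minimal} shows that a one-step certificate cannot discard fewer squares.
\end{itemize}
The ingredients are classical, and Appendix~\ref{app:related} credits each of them.

\section{Preliminaries \& Problem Setup}
\label{sec:prelim}

Sec.~\ref{sec:update} defines the update, and Sec.~\ref{sec:assumptions} lists the assumptions of \citet{engine}.

\subsection{Corrected Update \& Notation}
\label{sec:update}

\textbf{Notation.} Let $F:\mathbb R^d\to\mathbb R$ be the coarse objective and $\phi_0$ a fixed starting point. Write $\E_t$ for expectation conditional on the history $\mathcal F_t$ before step $t$, and $\Var_t(X)=\E_t\|X-\E_tX\|^2$. Norms are Euclidean. We drop the subscript $c$ from the constants $L_c,\beta_c,\nu_c,\omega_c,d_c$ of the source.

\textbf{Update.} Put $g_t=\nabla F(\phi_t)$. The coarse direction is $v_{c,t}=\Sigma_tg_t$, where $\Sigma_t$ is a symmetric preconditioner. The restricted fine direction is $v_{\star,t}$, called $g_{\star,t}$ in the source. All of $\phi_t,\Sigma_t,v_{\star,t}$ are $\mathcal F_t$-measurable. Given an estimate $\widehat g_t$ of $v_{c,t}$, ideal \Engine\ takes the step:
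\begin{equation}\label{eq:update}
\phi_{t+1}=\phi_t-\eta h_t,\qquad h_t=\widehat g_t+\lambda_t\tau_t,\qquad \tau_t=v_{\star,t}-v_{c,t}.
\end{equation}
The quantity to be bounded is $G_T=\frac1T\sum_{t=0}^{T-1}\E\|g_t\|^2$.

\subsection{Assumptions}
\label{sec:assumptions}

The constants below do not depend on $t$.
\begin{enumerate}[label=(A\arabic*),leftmargin=3.2em,itemsep=2pt]
\item \textbf{Objective.} $\nabla F$ is $L$-Lipschitz with $L>0$, and $F\ge F_{\inf}$.
\item \textbf{Coarse direction.} $m_cI\preceq\Sigma_t\preceq M_cI$ with $m_c>0$.
\item \textbf{Fine direction.} $\langle g_t,v_{\star,t}\rangle\ge\kappa_\star\|g_t\|^2$ and $\|v_{\star,t}\|\le M_\star\|g_t\|$ with $\kappa_\star>0$.
\item \textbf{Weight.} $\lambda_t\in[0,1]$ is $\mathcal F_t$-measurable.
\item \textbf{Estimator.} $\|\E_t\widehat g_t-v_{c,t}\|\le\beta$ and $\Var_t(\widehat g_t)\le\nu\|g_t\|^2+\omega$ with $\beta,\nu,\omega\ge0$.
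\end{enumerate}
Set $\Delta=F(\phi_0)-F_{\inf}$, $\kappa=\min\{m_c,\kappa_\star\}$ and $M=\max\{M_c,M_\star\}$. Then $0<\kappa\le M$, and (A2) and (A3) give:
\begin{equation}\label{eq:aligned}
\langle g_t,v_{j,t}\rangle\ge\kappa\|g_t\|^2,\qquad \|v_{j,t}\|^2\le M^2\|g_t\|^2,\qquad j\in\{c,\star\}.
\end{equation}
We need only the following weakening of (A5).
\begin{enumerate}[leftmargin=3.2em]
\item[(A5$'$)] \textbf{Noise and systematic error.} One can write $\widehat g_t=v_{c,t}+\xi_t+e_t$ with:
\[
\E_t\xi_t=0,\qquad \E_t\|\xi_t\|^2\le\nu\|g_t\|^2+\omega,\qquad \E_t\|e_t\|^2\le\beta^2.
\]
\end{enumerate}
Under (A5), take $\xi_t=\widehat g_t-\E_t\widehat g_t$ and $e_t=\E_t\widehat g_t-v_{c,t}$. In general, (A5$'$) lets $e_t$ be correlated with $\xi_t$.

All expectations below are finite. Indeed, $\nabla F$ grows at most linearly, so $\phi_t$, $g_t$ and $h_t$ are square integrable by induction, and $F$ grows at most quadratically.

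\section{Method}
\label{sec:method}

\S\ref{sec:two-moment} locates the repeated work in the two-moment argument. \S\ref{sec:identity} gives the identity that avoids it, and \S\ref{sec:results} states the results. We omit the index $t$ when discussing a single step.

\subsection{Two Moments: Where Is the Work Repeated?}
\label{sec:two-moment}

Let $\bar v=(1-\lambda)v_c+\lambda v_\star$, so that $h=\bar v+\xi+e$. Under (A5), the usual proof transfers both bounds in \eqref{eq:aligned} to $\bar v$, bounds $\langle g,\E_th\rangle$ from below, and bounds $\E_t\|h\|^2$ from above. After its Cauchy--Schwarz and Young steps are merged, three auxiliary inequalities remain:
\begin{equation}\label{eq:three}
\begin{aligned}
\|\bar v\|^2&\le(1-\lambda)\|v_c\|^2+\lambda\|v_\star\|^2,\\
-2\langle g,e\rangle&\le\kappa\|g\|^2+\|e\|^2/\kappa,\\
\|\bar v+e\|^2&\le2\|\bar v\|^2+2\|e\|^2.
\end{aligned}
\end{equation}
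The two moment bounds are then recombined in the smoothness inequality. The last line of \eqref{eq:three} pays for the bias a second time, which produces the term $2\beta^2$ in the constant $\mathcal B=2\beta^2+\omega$ of the source.

\subsection{Bias as a Third Mixing Component}
\label{sec:identity}

Put $s=L\eta$. The vector $g-sh$ is $L$ times the difference between the actual step and a gradient step of size $1/L$. Suppose that $\theta=\kappa s$ lies in $(0,1)$, and define $X_j=(g-sv_j-s\xi)/(1-\theta)$ for $j\in\{c,\star\}$. Substituting $h=\bar v+\xi+e$ gives:
\begin{equation}\label{eq:identity}
\boxed{\;g-sh=(1-\theta)(1-\lambda)\,X_c+(1-\theta)\lambda\,X_\star+\theta\,(-e/\kappa).\;}
\end{equation}
The three weights are nonnegative and sum to one. The assumptions directly bound the mean square of each of the three vectors, so no estimate of $\bar v$ or $h$ is needed.

\subsection{Convergence and Statistical Analysis}
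\label{sec:results}

\begin{theorem}[Stationarity]\label{thm:main}
Assume \textup{(A1)--(A4)} and \textup{(A5$'$)}, and let $T\ge1$. For $0<\eta<\kappa/(L(M^2+\nu))$, the update \eqref{eq:update} satisfies:
\begin{equation}\label{eq:general}
G_T\le\frac{2\Delta/(\eta T)+L\eta\omega+\beta^2/\kappa}{\kappa-L\eta(M^2+\nu)}.
\end{equation}
In particular, for $\mathcal A=2M^2+\nu$ and $\eta=\kappa/(2L\mathcal A\sqrt T)$:
\begin{equation}\label{eq:rate}
G_T\le\frac{8L\mathcal A\Delta}{\kappa^2\sqrt T}+\frac{\omega}{\mathcal A\sqrt T}+\frac{2\beta^2}{\kappa^2}.
\end{equation}
Proof in Appendix~\ref{app:main}.
\end{theorem}

Theorem~C.9 of \citet{engine} is \eqref{eq:rate} under the stronger assumption (A5), with the larger constant $2\beta^2+\omega$ in place of $\omega$. Their extension to an estimated correction, Corollary~C.10, follows by substitution.

\begin{corollary}[Approximate correction]\label{cor:approx}
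Assume \textup{(A1)--(A5)} and $\lambda_t\le\lambda_{\max}\le1$. In the definition of $h_t$, replace $\tau_t$ by an estimate $\widehat\tau_t$ with $\|\E_t\widehat\tau_t-\tau_t\|\le\beta_\tau$ and $\Var_t(\widehat\tau_t)\le\nu_\tau\|g_t\|^2+\omega_\tau$, where $\beta_\tau,\nu_\tau,\omega_\tau\ge0$. Then Theorem~\ref{thm:main} holds with $(\beta,\nu,\omega)$ replaced by:
\[
\bigl(\beta+\lambda_{\max}\beta_\tau,\quad 2\nu+2\lambda_{\max}^2\nu_\tau,\quad 2\omega+2\lambda_{\max}^2\omega_\tau\bigr).
\]
Proof in Appendix~\ref{app:approx}.
\end{corollary}

\textbf{Gaussian finite differences.} To apply the theorem, one must check the estimator assumption. Fix $x\in\mathbb R^d$, $\varepsilon>0$ and $0\prec\Sigma\preceq M_cI$. Put $g=\nabla F(x)$, draw independent $z_1,\dots,z_b\sim\mathcal N(0,\Sigma)$, and define:
\begin{gather*}
\widehat g=\frac1b\sum_{i=1}^b\frac{F(x+\varepsilon z_i)-F(x)}{\varepsilon}\,z_i,\\
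\nu_0=\frac{(d+1)M_c^2}{b},\qquad \rho^2=\frac{L^2\varepsilon^2M_c^3}{4}\,d(d+2)(d+4).
\end{gather*}

\begin{proposition}[Gaussian constants]\label{prop:gaussian}
The estimator has the following properties.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=2pt]
\item $\widehat g=\Sigma g+\xi+e$ with $\E\xi=0$, $\E\|\xi\|^2\le\nu_0\|g\|^2$ and $\E\|e\|^2\le\rho^2$.
\item $\|\E\widehat g-\Sigma g\|^2\le L^2\varepsilon^2dM_c^3$ and $\Var(\widehat g)\le2\nu_0\|g\|^2+2\rho^2/b$.
\end{enumerate}
Proof in Appendix~\ref{app:gaussian}.
\end{proposition}

Applied conditionally at each step, part (i) is (A5$'$) with $(\beta,\nu,\omega)=(\rho,\nu_0,0)$. Hence \eqref{eq:rate} gives the rate announced in the main text of the source:
\[
G_T\le\frac{8L(2M^2+\nu_0)\Delta}{\kappa^2\sqrt T}+\frac{2\rho^2}{\kappa^2}=O(T^{-1/2})+O(\varepsilon^2).
\]
Part (ii) is not needed for this rate. It gives (A5) with exactly the Gaussian constants of the source, for which the nondecaying term is of order $\varepsilon^2d$ rather than $\varepsilon^2d^3$.

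\section{Analysis: How Much Simpler Is the Proof?}
\label{sec:analysis}

\paragraph{Setup.}
Many proofs in first-order optimization can be written as a nonnegative combination of the hypotheses plus discarded squares \citep{goujaud}. \citet{simple} use this representation to compare proofs of the same bound. The two proofs considered here use the same hypotheses, so we count the squares in their one-step bounds.

\paragraph{Result.}
The inequalities \eqref{eq:three} discard multiples of $\|\tau\|^2$, $\|\kappa g+e\|^2$ and $\|\bar v-e\|^2$. These are squares of three independent linear forms, so for $0<\lambda<1$ they cannot be regrouped into fewer. The gap in Jensen's inequality for \eqref{eq:identity} is a sum of two squares:
\[
(1-\theta)\lambda(1-\lambda)\|X_c-X_\star\|^2+\theta(1-\theta)\bigl\|(1-\lambda)X_c+\lambda X_\star+e/\kappa\bigr\|^2.
\]
By a \emph{one-step certificate} we mean an identity with scalar coefficients that adds squares to $\|g-sh\|^2$ and leaves only terms controlled by \eqref{eq:aligned} and (A5$'$). Two squares are necessary even in dimension one with $\xi=0$.

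\begin{proposition}[Two squares are necessary]\label{prop:minimal}
Let $s>0$ and $0<\lambda<1$, and let $\ell_1,\dots,\ell_k$ be real linear forms in the variables $g,v_c,v_\star,e$. Suppose that
\[
\bigl(g-s(1-\lambda)v_c-s\lambda v_\star-se\bigr)^2+\ell_1^2+\dots+\ell_k^2
\]
is a linear combination of $g^2$, $gv_c$, $gv_\star$, $v_c^2$, $v_\star^2$ and $e^2$. Then $k\ge2$. Proof in Appendix~\ref{app:minimal}.
\end{proposition}

\paragraph{Choice of the weight.}
An example of the type given by \citet{as} explains the choice $\theta=\kappa s$. On $\mathbb R$, take $F(x)=Lx^2/2$, $v_c=v_\star=\kappa g$, $\xi=0$, $e=-\beta$ and $\phi_0=\beta/(\kappa L)$. The iterate never moves, and $G_T=\beta^2/\kappa^2$. All three vectors in \eqref{eq:identity} equal $g$, so Jensen's inequality loses nothing. The bound \eqref{eq:general} tends to this same value as $T\to\infty$ with $\eta=\Theta(T^{-1/2})$.

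\section{Conclusions}

The \Engine\ stationarity theorem follows from smoothness and a single convex combination, in which the bias is averaged with the coarse and fine directions. This replaces the separate first- and second-moment estimates and slightly strengthens the result. Appendix~\ref{app:limitations} describes the scope of these claims.

\appendix

\section{Related Work}
\label{app:related}

The algorithm, the assumptions (A1)--(A5) and the theorem being reproved are due to \citet{engine}. Our proof draws on three other bodies of work.

\paragraph{Biased stochastic gradient methods.}
Telescoping the smoothness inequality to bound an average squared gradient is standard \citep{gl}. \citet{bcn} work with separate first- and second-moment conditions. The Biased ABC assumption of \citet{zoo} generalizes these, and Lemma~C.8 of \citet{engine} in effect verifies it. \citet{karimi} and \citet{beyond} develop related theories for biased stochastic approximation. \citet{as} give a short analysis that pays for the bias only once, starting from the hypothesis $\|\E h-g\|^2\le m\|g\|^2+\zeta^2$ with $m<1$. To apply it here, one must rescale the direction, derive that hypothesis, and convert the variance bound, which they state relative to the mean direction. Identity \eqref{eq:identity} works directly from the given assumptions.

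\paragraph{Inexact gradients and contraction.}
The closest precedent for our starting point is \citet[Eq.~(2.3)]{fs}, who complete the square as in \eqref{eq:smooth} below and also allow uncentered errors of bounded mean square. Expanding $\|g-sv\|^2$ under alignment and norm bounds is the contraction argument of \citet{zarantonello}, and \citet{compression} use such rescaling for biased compressors. The two-point form of our Jensen step is the weighted triangle inequality familiar from error feedback \citep{memory}. Our contribution is to combine these devices in \eqref{eq:identity}, with a weight that preserves the constants of the theorem, and to show that the resulting number of squares is minimal.

\paragraph{Gaussian estimators.}
Moment bounds for Gaussian finite differences go back to \citet{ns}. The Taylor splitting and the constants in Proposition~\ref{prop:gaussian} are those of \citet[Theorem~C.3]{engine}, and we reprove them for completeness. The change is that (A5$'$) accepts this splitting as it stands.

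\section{Theoretical Analysis}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main} (stationarity)}
\label{app:main}

\begin{proof}
Put $s=L\eta$, $\theta=\kappa s$ and $\gamma=\kappa-s(M^2+\nu)$. The step-size condition gives $\gamma>0$ and $0<\theta<\kappa^2/M^2\le1$.

\emph{Step 1. Complete the square.} Smoothness reads:
\begin{equation}\label{eq:smooth}
2L\bigl(F(\phi_{t+1})-F(\phi_t)\bigr)\le-2s\langle g,h\rangle+s^2\|h\|^2=\|g-sh\|^2-\|g\|^2.
\end{equation}

\emph{Step 2. Apply Jensen's inequality.} Recall that $(1-\theta)X_j=g-sv_j-s\xi$. By \eqref{eq:aligned} and (A5$'$), for $j\in\{c,\star\}$:
\[
(1-\theta)^2\,\E_t\|X_j\|^2=\|g\|^2-2s\langle g,v_j\rangle+s^2\|v_j\|^2+s^2\E_t\|\xi\|^2\le(1-\theta-s\gamma)\|g\|^2+s^2\omega.
\]
The weights in \eqref{eq:identity} are $\mathcal F_t$-measurable, so convexity of $\|\cdot\|^2$ gives:
\begin{equation}\label{eq:jensen}
\E_t\|g-sh\|^2\le\|g\|^2-\frac{s\,(\gamma\|g\|^2-s\omega)}{1-\theta}+\frac{s\beta^2}{\kappa}.
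\end{equation}

\emph{Step 3. Telescope.} Take expectations in \eqref{eq:smooth}, insert \eqref{eq:jensen}, and sum over $0\le t<T$. The left side sums to at least $-2L\Delta$, and division by $sT$ gives:
\[
\frac{\gamma G_T-s\omega}{1-\theta}\le\frac{2\Delta}{\eta T}+\frac{\beta^2}{\kappa}.
\]
The right side is nonnegative and $0<1-\theta<1$, so \eqref{eq:general} follows. For $\eta=\kappa/(2L\mathcal A\sqrt T)$ we have $\gamma\ge\kappa/2$, which yields \eqref{eq:rate}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:approx} (approximate correction)}
\label{app:approx}

\begin{proof}
The new update is \eqref{eq:update} with the estimator $\widehat g_t+\lambda_t(\widehat\tau_t-\tau_t)$ in place of $\widehat g_t$. Both $\lambda_t$ and $\tau_t$ are $\mathcal F_t$-measurable. By the triangle inequality and $\Var_t(X+Y)\le2\Var_t(X)+2\Var_t(Y)$, this estimator satisfies (A5) with the stated constants.
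\end{proof}

\subsection{Proof of Proposition~\ref{prop:gaussian} (Gaussian constants)}
\label{app:gaussian}

\begin{proof}
\emph{Part (i).} Let $r(z)=(F(x+\varepsilon z)-F(x))/\varepsilon-\langle g,z\rangle$. Then $r(0)=0$ and $\|\nabla r(z)\|\le L\varepsilon\|z\|$, so $|r(z)|\le L\varepsilon\|z\|^2/2$. We have $\widehat g=\Sigma g+\xi+e$ with:
\[
\xi=\frac1b\sum_{i=1}^b(z_iz_i^\top-\Sigma)g,\qquad e=\frac1b\sum_{i=1}^br(z_i)z_i.
\]
Write $z=\Sigma^{1/2}u$ with $u\sim\mathcal N(0,I)$. We use the Gaussian moments $\E[\|u\|^2uu^\top]=(d+2)I$ and $\E\|u\|^6=d(d+2)(d+4)$. The first gives $\E[(uu^\top-I)^2]=(d+1)I$. The summands of $\xi$ are independent and centered, so:
\[
\E\|\xi\|^2=\frac1b\,\E\bigl\|\Sigma^{1/2}(uu^\top-I)\Sigma^{1/2}g\bigr\|^2\le\frac{M_c(d+1)}{b}\,\|\Sigma^{1/2}g\|^2\le\nu_0\|g\|^2.
\]
The second, together with $\|z\|^2\le M_c\|u\|^2$, gives $\E\|r(z)z\|^2\le\rho^2$. Hence $\E\|e\|^2\le\rho^2$ by convexity.

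\emph{Part (ii).} Independence gives $\Var(e)\le\rho^2/b$, and $\Var(\widehat g)\le2\Var(\xi)+2\Var(e)$ is then the variance bound. For a $C^1$ function $r$ whose gradient grows at most linearly, Gaussian integration by parts states that $\E[r(z)z]=\Sigma\,\E\nabla r(z)$ \citep{stein}. Therefore:
\[
\|\E\widehat g-\Sigma g\|^2=\|\Sigma\,\E\nabla r(z)\|^2\le M_c^2L^2\varepsilon^2\,\E\|z\|^2\le L^2\varepsilon^2dM_c^3.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:minimal} (two squares are necessary)}
\label{app:minimal}

\begin{proof}
Suppose that one form $\ell=a_0g+a_1v_c+a_2v_\star+a_3e$, possibly zero, suffices. The coefficients of $v_cv_\star$, $v_ce$ and $v_\star e$ must cancel, so:
\[
a_1a_2=-s^2\lambda(1-\lambda),\qquad a_1a_3=-s^2(1-\lambda),\qquad a_2a_3=-s^2\lambda.
\]
Multiplying these equations gives $(a_1a_2a_3)^2<0$, a contradiction.
\end{proof}

\section{Limitations}
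\label{app:limitations}

\paragraph{Size of the simplification.}
The two-moment argument is already elementary, so the saving is modest in absolute terms. Both proofs use smoothness and telescoping, and the order of convergence is unchanged. Proposition~\ref{prop:minimal} concerns one-step certificates and does not compare all possible proofs.

\paragraph{Scope of the model.}
Like the original theorem, Theorem~\ref{thm:main} treats coarse steps on a fixed objective and assumes that the fine direction is aligned with the gradient. It does not cover the momentum or the phase changes of the implemented algorithm.

\end{document}
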